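# HEURISTIC SAMPLING AND THE DIMENSION OF A STRATIFIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's heuristic sampling estimates the size of a search tree by expanding one node per stratum. It is exact when the nodes competing for a stratum have subtrees of equal size. We ask what happens on deep trees when these sizes are only nearly equal. Suppose that the tree is generated by a strongly connected aperiodic finite automaton and is stratified by depth and additive counters. Then the answer depends on the number $d$ of independent counters, as in Pólya's theorem on random walks. If $d\le2$, any persistent inequality, however slight, makes the estimate exponentially too small with probability exponentially close to one. If $d\ge3$ and the sample has unbounded width, the relative variance stays bounded exactly when a certain matrix has spectral radius below one. For example, forbidding one pair of consecutive steps in Chen's lattice path problem ruins the method in two and three dimensions, but leaves its relative variance below $2/3$ in every higher dimension. The proofs use an exact variance formula for arbitrary stratifiers, and a theorem on underestimation that needs no automaton.

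**Key words.** heuristic sampling, search tree, stratified sampling, Monte Carlo method, directed polymer

**AMS subject classifications.** 68Q25, 65C05, 60K37

## 1. Introduction

Knuth [12] estimated the size of a backtrack tree by following one random path. Chen [6] improved the method by grouping the nodes into strata and keeping one weighted representative of each. His first example counts lattice paths, stratified by their end points, and there the estimate is exact. His general variance bound [6, Theorem 12] is a product with one factor for each level, so it is exponential in the depth when the variation within strata does not decay.

Is that growth real? Each level adds error, but each level also has many strata, whose errors might cancel. We show that the outcome depends on the geometry of the strata. With one or two counters, the errors always win. With three or more, they can be averaged away at every depth.

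Chen's method has been applied to iterative deepening [14], and extended to graphical models [4] and acyclic graphs [16]. Recursive variance formulas are known for the related method of stochastic enumeration [11]. We know of no earlier work on the role of dimension.

The closest results concern directed polymers in a random environment. For weak disorder, the normalized partition function has bounded variance in three or more spatial dimensions [10], [3]. For any nontrivial disorder, it decays exponentially in dimension one, by Comets and Vargas [7], and in dimension two, by Lacoin [13]. Bertin adapted Lacoin's proof to linear stochastic evolutions (see [13, Remark 1.7]). All these models have an environment that is independent from one time to the next. In heuristic sampling the tree is deterministic, and the only randomness is the algorithm's own choices, whose distribution depends on all earlier choices. Independent environments arise only as a special case (§3.2).

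We borrow three ideas. Second moments are represented by two coalescing paths, as for particle filters [5]. Size biasing is represented by a marked path [15], [1]. Fractional moments are combined with a quadratic statistic, as in [8] and [13]. The main new difficulty is that the marked path need not see a favorable environment once its past is known. We overcome this by choosing the path afresh in each block of levels, inside a slowly varying window.

We first state the result for finite-state trees. We then prove the variance formula and the underestimation theorem for general trees, and finally work out the lattice path example.

## 2. Problem formulation

Let $f\ge0$ be a function on the nodes of a finite rooted tree. Let $\Phi(s)$ be the sum of $f$ over the subtree of $s$, and assume that $\Phi(s)>0$ for all $s$. The goal is to estimate $\varphi=\Phi(\text{root})$. A *stratifier* $h$ maps the nodes to a partially ordered set of *strata* and strictly decreases along edges. We write $\hat s$ for the parent of $s$.

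Heuristic sampling (HS) makes the root a representative of weight $1$ and treats the remaining strata in decreasing order. The *candidates* $R_\alpha$ of stratum $\alpha$ are the nodes of $\alpha$ whose parents are representatives. If there are any, HS sets

$$w_\alpha=\sum_{u\in R_\alpha}w(\hat u),\qquad p(u)=w(\hat u)/w_\alpha ,\tag{1}$$

draws the representative $s_\alpha$ from $p$, and puts $w(s_\alpha)=w_\alpha$. The output $\hat\varphi=\sum_\alpha w_\alpha f(s_\alpha)$ is unbiased, and its distribution does not depend on how the order is extended to a total one [6, §4].

Two distinct nodes of one stratum are *rivals* if their proper ancestors all lie in different strata. Equivalently, they are both candidates in some run. A *descent* is a random path that stops at its current node $s$ with probability $f(s)/\Phi(s)$, and moves to the child $t$ with probability $\Phi(t)/\Phi(s)$. For positive $x$ and $y$, put

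$$\sigma(x,y)=\frac{x^2+y^2}{2xy}\ge1 .$$

We use $\mathbf E$ and $\mathbf V$ for expectation and variance, and $|\cdot|$ for the maximum norm.

## 3. Finite-state trees

Let $\Gamma$ be a finite, strongly connected, aperiodic directed multigraph. Its vertices are called *states*, one of them is the start state $o$, and each edge has a label in $\mathbb Z^r$. The tree $T_n$ consists of the walks from $o$ of length at most $n$. We stratify by depth and by the sum of the labels, whose coordinates are the *counters*. Let $\varphi_n$ be the number of leaves, and let $\hat\varphi_n$ be its estimate.

The vectors (length, label sum) of the closed walks of $\Gamma$ span a real space of some dimension $d+1$. We call $d$ the *dimension* of the stratifier. We call the stratifier *narrow* if the number of representatives on a level is bounded over all runs and all $n$. Knuth's algorithm, which has no counters, is the simplest narrow case.

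Let $\lambda$ be the Perron eigenvalue of $\Gamma$, let $\rho$ be a positive right eigenvector, and put $\theta=\max\rho/\min\rho$. The subtree of a node in state $a$ has size asymptotically proportional to $\rho_a$. We call the stratifier *perfect* if the states of any two rivals have the same value of $\rho$.

Consider the Markov chain that follows each edge from $a$ to $b$ with probability $\rho_b/(\lambda\rho_a)$. Run two independent copies from $a$. They *clash* when they have equal label sums and different states at the same time. Let $\pi(a)$ be the probability of a clash, and let $b_1,b_2$ be the two states at the first one. Define

$$K(a,b)=\mathbf E_a\!\left[\frac{\rho_{b_1}}{\rho_{b_2}};\ \text{a clash occurs and } b_1=b\right],\qquad \pi=\max_a\pi(a),\qquad \nu=\sigma(\theta,1)-1 .$$

**THEOREM 1.** *For $\Gamma$ as above, the following hold.*

(a) *If the stratifier is perfect, then $\theta^{-1}\le\hat\varphi_n/\varphi_n\le\theta$ in every run.*

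(b) *If it is not perfect, and either $d\le2$ or it is narrow, then there are $c,C>0$ such that*

$$\mathbf E\sqrt{\hat\varphi_n/\varphi_n}\le Ce^{-cn}\quad\text{for all }n.\tag{2}$$

(c) *If $d\ge3$ and it is not narrow, then $\pi<1$, and $\mathbf V\hat\varphi_n/\varphi_n^2$ is bounded in $n$ if and only if $K$ has spectral radius less than $1$. A sufficient condition is $(1+\nu)\pi<1$.*

Inequality (2) says much more than that the variance is large. By Markov's inequality, $\hat\varphi_n\le e^{-cn}\varphi_n$ except with probability $Ce^{-cn/2}$. Since the square root is subadditive, even the average of $e^{cn}$ runs satisfies (2), with $c/2$ in place of $c$.

### 3.1. An example

Count the lattice paths of length $n$ from the origin of $\mathbb Z^r$, with steps $e_1,\dots,e_r$, and stratify by the end point. HS is exact, just as in [6, §3.1]. Now impose one restriction: the step $e_1$ may not be taken twice in a row.

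**THEOREM 2.** *For the restricted paths, (2) holds when $r=2$ or $r=3$. When $r\ge4$, we have $\mathbf V\hat\varphi_n\le\frac23\varphi_n^2$ for every $n$.*

### 3.2. Polymers as a special case

Take states $1,\dots,k$ and positive integers $a_1,\dots,a_k$, not all equal. From state $i$, put $a_i$ edges to every state with every label $\pm e_1,\dots,\pm e_d$. By (1), the state of each nonroot representative is uniform and independent of all earlier choices. The weights obey

$$w(t,z)=k\sum_{z'\sim z}w(t-1,z')\,a_{\text{state}(t-1,z')}.$$

Up to a constant factor, $\hat\varphi_n$ is therefore the partition function of a directed polymer with independent site weights. For these weights, Theorem 1(b) recovers the exponential decay proved in [7] and [13]. The example also shows that the variance in (c) can be unbounded. Pairs of identical paths alone make the relative variance exponential when $k\sum a_i^2>2d(\sum a_i)^2$.

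## 4. Analysis

Sections 4.1–4.5 concern general trees. We return to automata in §4.6.

### 4.1. Variance of $\hat\varphi$

Fix a total order of the strata. Place two walkers at the root, with a *score* of $1$, and repeat the following until both have stopped.

- If they are in different strata, the higher one takes a step of a descent. A stopped walker counts as lowest.
- If they are in the same stratum, at $u$ and $v$, multiply the score by $\sigma(\Phi(u),\Phi(v))$. Move both to $u$ with probability $\Phi(u)^2/(\Phi(u)^2+\Phi(v)^2)$, and otherwise move both to $v$. Then let each take an independent step.

**THEOREM 3.** *For every stratifier, $\mathbf E\hat\varphi^2=\varphi^2\,\mathbf E(\mathrm{final\ score})$.*

*Proof.* Let $\dagger$ denote the position of a stopped walker, with $\Phi(\dagger)=1$. Let $\Psi(u,v)$ be $\Phi(u)\Phi(v)$ times the expected final score when the walkers start at $u$ and $v$. Extend $\Psi$ bilinearly to formal sums of positions, and let $Du$ be $f(u)\dagger$ plus the sum of the children of $u$. The rules say that $\Psi(\dagger,\dagger)=1$ and

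$$\Psi(u,v)=\begin{cases}\Psi(Du,v)&\text{if $u$ is higher than $v$},\\[2pt] \tfrac12\big(\Psi(Du,Du)+\Psi(Dv,Dv)\big)&\text{if } h(u)=h(v).\end{cases}$$

Record the state of HS as a formal sum $W$. The coefficient of $\dagger$ is the estimate accumulated so far, and each candidate $u$ in an untreated stratum has coefficient $w(\hat u)$. Treating the highest stratum $\alpha$ replaces $W_\alpha=\sum_{u\in R_\alpha}w(\hat u)u$ by $w_\alpha Ds_\alpha$. For a lower position $v$, (1) gives $\mathbf E\Psi(w_\alpha Ds_\alpha,v)=\Psi(W_\alpha,v)$. Also,

$$\mathbf E\Psi(w_\alpha Ds_\alpha,w_\alpha Ds_\alpha)=\sum_{u,v\in R_\alpha}w(\hat u)w(\hat v)\Psi(Du,Du)=\Psi(W_\alpha,W_\alpha).$$

Thus $\Psi(W,W)$ is a martingale. It starts at $\Psi(\text{root},\text{root})$ and ends at $\hat\varphi^2$. $\square$

**COROLLARY 4.** *HS is exact if and only if $\Phi(u)=\Phi(v)$ for all rivals $u,v$. Suppose that $\sigma(\Phi(u),\Phi(v))\le1+\nu'$ for all rivals, and that two independent descents from any node visit distinct nodes of a common stratum with probability at most $\pi'$. If $(1+\nu')\pi'<1$, then*

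$$\frac{\mathbf E\hat\varphi^2}{\varphi^2}\le\frac{1-\pi'}{1-(1+\nu')\pi'}.\tag{3}$$

*Proof.* The walkers meet at distinct nodes only if these are rivals, and they meet at any given pair of rivals with positive probability. This proves the first claim. After each such meeting they restart from a single node, so there are at least $k$ such meetings with probability at most $\pi'^k$. The expected score is then at most $1+\sum_{k\ge1}\nu'(1+\nu')^{k-1}\pi'^k$, which equals the right side of (3). $\square$

Note that (3) does not involve the depth.

### 4.2. Planar stratifiers

In §§4.2–4.5, all leaves have depth $n$, the function $f$ vanishes off the leaves, and each stratum lies within one level. We make three assumptions, for some integer $A\ge2$.

**(H1)** Each node has at most $A$ children, and $\Phi(u)\le A\Phi(v)$ whenever $u$ and $v$ are siblings or rivals.

**(H2)** Each node of depth at most $n-A$ has two descendants $u,v$, at most $A$ levels below it, that are rivals and satisfy $\Phi(u)\ge(1+1/A)\Phi(v)$.

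**(H3)** Each stratum has a *position* $x\in\mathbb Z^2$, shared by its nodes. In any run, at most $A$ representatives on a level have the same position. The position changes by at most $A$ along an edge. Every descent $S_0,S_1,\dots$ satisfies, for all $k\ge1$ up to its length,

$$\mathbf E\exp\big(|x(S_k)-x(S_0)|/\sqrt k\big)\le A.\tag{4}$$

We run HS level by level, and let $\mathcal F_t$ describe the run through level $t$. The *mass* of a representative is $m(s)=w(s)\Phi(s)$. For a stratum with candidates, put

$$M_\alpha=\sum_{u\in R_\alpha}w(\hat u)\Phi(u),\qquad m(s_\alpha)=M_\alpha(1+\xi_\alpha).$$

For other strata put $M_\alpha=\xi_\alpha=0$. By (H1), $1/A\le1+\xi_\alpha\le A$. Given $\mathcal F_{t-1}$, the variables $\xi_\alpha$ on level $t$ are independent with mean zero. We write $\tau_\alpha$ for their conditional variances. The total mass of a level is a martingale that runs from $\varphi$ to $\hat\varphi$.

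We will choose large constants $B$, $H$, and $I$, in that order and depending only on $A$. Put $L=2^I$ and $R=B\sqrt L$. For $y\in\mathbb Z^2$, define

$$\psi_y(z)=e^{-|z/R-y|},\qquad N_t(y)=\sum_s m(s)\psi_y(x(s)),\qquad U_t=\sum_{y\in\mathbb Z^2}\sqrt{N_t(y)},$$

where $s$ ranges over the representatives on level $t$. Our aim is to show that $U_t$ shrinks in expectation by a fixed factor every $L$ levels. We begin by showing that a fixed fraction of the mass is always exposed to error, however uneven the weights have become.

**LEMMA 5.** *There is $c_1=c_1(A)>0$ such that, if $R\ge3A^2$ and $t\le n-A$, then*

$$\mathbf E\Big[\sum_\alpha M_\alpha\tau_\alpha\psi_y(x(\alpha))\,\Big|\,\mathcal F_t\Big]\ge c_1N_t(y),$$

*where $\alpha$ ranges over the strata on levels $t+1,\dots,t+A$.*

*Proof.* Call two representatives on level $t$ *neighbors* if their positions are within $2A^2$. Each has at most $J=A(4A^2+1)^2$ neighbors, itself included, and $\psi_y$ changes by a factor of at most $2$ over this distance. Call $s$ *heavy* if its neighbors have total mass at most $4Jm(s)$. The other representatives contribute at most $(4J)^{-1}\cdot2J\,N_t(y)$ to $N_t(y)$, so the heavy ones contribute at least half.

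Fix a heavy $s$. For $0\le j\le A$, consider the mass on level $t+j$ within distance $(2A-j)A$ of $x(s)$. This quantity grows by a factor of at most $A$ when $j$ increases by one. Consequently, if a stratum $\alpha$ contains a descendant of $s$ at most $A$ levels down, then $M_\alpha\le4JA^Am(s)$ in every run.

Suppose that such a descendant $u'$ is a candidate. Weights do not decrease along a line of representatives, so $w(\hat u')\ge w(s)$. By (H1), $\Phi(u')\ge A^{-2A}\Phi(s)$ and $M_\alpha\ge w_\alpha\Phi(u')/A$. Hence

$$M_\alpha\ge A^{-2A}m(s),\qquad p(u')\ge\frac{w(\hat u')\Phi(u')}{AM_\alpha}\ge c_0:=\frac{1}{4JA^{3A+1}}.$$

Now take the rivals $u,v$ below $s$ given by (H2), and let $\alpha$ be their stratum. Their proper ancestors lie in different strata, so all are selected with conditional probability at least $c_0^{2A}$. In that event,

$$\tau_\alpha\ge p(u)p(v)\left(\frac{\Phi(u)-\Phi(v)}{A\Phi(v)}\right)^2\ge \frac{c_0^2}{A^4}.$$

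So $\mathbf E[M_\alpha\tau_\alpha\mid\mathcal F_t]$ is at least $m(s)$ times a positive constant depending only on $A$. Each stratum arises from at most $J$ nodes $s$, and $\psi_y(x(\alpha))\ge\psi_y(x(s))/2$. Summing over heavy $s$ proves the lemma. $\square$

### 4.3. A marked path

Consider a block of $L$ levels. Renumber the levels so that it starts at level $0$, and condition on $\mathcal F_0$. Fix $y$ and omit it from the notation.

Define a probability $\mathbf Q$ as follows. Choose a representative $S_0$ on level $0$ with probability $m(S_0)\psi(x(S_0))/N_0$, and a descent $S_0,\dots,S_L$ from it. Then run HS with each $S_t$ forced to represent its stratum. All other choices, and all weights, follow (1). Write $x_t=x(S_t)$, and let $s^0$ denote the ancestor of $s$ on level $0$.

**LEMMA 6.** *Let $t\le L$, and let $\chi$ be a function of the run through level $t$ and of a node. Then, summing over the representatives on level $t$,*

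$$\mathbf E\sum_s m(s)\psi(x(s^0))\,\chi(s)=N_0\,\mathbf E_{\mathbf Q}\,\chi(S_t).\tag{5}$$

*Proof.* The probability of a run is the product of the values $p$ at its representatives. The factors on the path from $s^0$ to $s$ telescope to $w(s^0)/w(s)$, and they are exactly the factors omitted under $\mathbf Q$. A descent from $s^0$ reaches $s$ with probability $\Phi(s)/\Phi(s^0)$. So each pair consisting of a run and a node contributes equally to the two sides. $\square$

By convexity, $e^{u/B}-1\le(e^u-1)/B$ for $u\ge0$ and $B\ge1$. Thus (4) gives

$$\mathbf E_{\mathbf Q}\,|\psi(x_t)/\psi(x_0)-1|\le A/B\qquad(t\le L).\tag{6}$$

Put $N'=\sum_s m(s)\psi(x(s^0))$, summed over the representatives on level $L$. By (5), the run under $\mathbf Q$ has density $N'/N_0$ with respect to its usual law $\mathbf P$. By (5) and (6),

$$|\mathbf EN_t-N_0|\le(A/B)N_0,\qquad \mathbf E|N_L-N'|\le(A/B)N_0.\tag{7}$$

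Let $\zeta_t=\xi_{h(S_t)}$ be the error seen by the marked path on level $t$.

**LEMMA 7.** *There is $\kappa=\kappa(A)\in(0,1)$ such that, for all sufficiently large $B$ and $L$,*

$$\mathbf Q\Big(\sum_{t=1}^L\zeta_t\ge\kappa L\Big)\ge\kappa .$$

*Proof.* On level $t$ we have $\mathbf E[m(s_\alpha)\xi_\alpha\mid\mathcal F_{t-1}]=M_\alpha\tau_\alpha$. Therefore (5) gives

$$N_0\,\mathbf E_{\mathbf Q}\Big[\zeta_t\frac{\psi(x_t)}{\psi(x_0)}\Big]=\mathbf E\sum_{\alpha\text{ on level }t}M_\alpha\tau_\alpha\psi(x(\alpha)).$$

Sum over $t$, and apply Lemma 5 to $\lfloor L/A\rfloor$ disjoint groups of levels. Since $\mathbf EN_t\ge N_0/2$ by (7), the total is at least $c_1LN_0/(4A)$. By (6), removing the factor $\psi(x_t)/\psi(x_0)$ changes each expectation by at most $A^2/B$. Hence $\mathbf E_{\mathbf Q}\sum\zeta_t\ge c_1L/(8A)$ for large $B$. As $\sum\zeta_t\le AL$, we may take $\kappa=c_1/(16A^2)$. $\square$

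### 4.4. Detecting the marked path

Call $y$ *good* if the representatives on level $0$ with $|x(s)/R-y|>H$ contribute at most $N_0(y)/H$ to $N_0(y)$. In this subsection, implied constants may depend on $A$, $B$, and $H$.

**LEMMA 8.** *Let $H$, and then $I$, be sufficiently large. For each good $y$ there is an event $\mathcal E$, determined by the run, with $\mathbf Q(\mathcal E)\ge\kappa/2$ and $\mathbf P(\mathcal E)=O(1/I)$.*

*Proof.* For $1\le t,t'\le L$, define

$$g(t,t')=\sum_{i=0}^I2^{-i}\,\big[\lceil t/2^i\rceil=\lceil t'/2^i\rceil\big],$$

where brackets denote an indicator. Then $g(t,t)\le2$, $g(t,t')\le2/|t-t'|$, and $\sum_{t<t'}g(t,t')\le LI$. Applying the Cauchy–Schwarz inequality separately for each $i$ gives

$$\sum_{t,t'}g(t,t')\zeta_t\zeta_{t'}\ge\frac{I+1}L\Big(\sum_t\zeta_t\Big)^2.$$

So, on the event of Lemma 7,

$$Z^*:=\sum_{t<t'}g(t,t')\zeta_t\zeta_{t'}\ge\tfrac12\kappa^2LI-A^2L.\tag{8}$$

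We next approximate $Z^*$ by a statistic that does not refer to the marked path. Let $\Lambda$ be the set of $z\in\mathbb Z^2$ with $|z/R-y|\le2H$. It has $O(L)$ elements. Let $\xi(t,z)$ be the sum of the $\xi_\alpha$ on level $t$ at position $z$, so that $|\xi(t,z)|\le A^2$. Put

$$G(t,z;t',z')=g(t,t')\,\big[\,t<t',\ z,z'\in\Lambda,\ |z'-z|\le H\sqrt{t'-t}\,\big],$$

$$Y(t',z')=\sum_{t,z}G(t,z;t',z')\,\xi(t,z),\qquad Z=\sum_{t',z'}\xi(t',z')\,Y(t',z').$$

For each $(t',z')$,

$$\sum_{t,z}G(t,z;t',z')^2\le\sum_{k=1}^L\frac4{k^2}(2H\sqrt k+1)^2=O(I).\tag{9}$$

Under $\mathbf P$, the variables $\xi(t,z)$ on a level are centered and independent given the earlier levels. The terms of $Y(t',z')$ are thus orthogonal, and so are the terms of $Z$. It follows that $\mathbf EY(t',z')^2=O(I)$ and $\mathbf EZ^2=O(L^2I)$. Hence the event $\mathcal E=\{Z\ge\kappa^2LI/4\}$ has $\mathbf P(\mathcal E)=O(1/I)$.

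Under $\mathbf Q$, condition on the entire marked path and write

$$\xi(t,z)=\xi^\circ(t,z)+\zeta_t[z=x_t].$$

Split $Y=Y^\circ+Y^\bullet$ accordingly. The $\xi^\circ(t,z)$ involve only unforced choices, so they are again bounded, centered, and independent given the earlier levels. We have

$$Z=\sum_{t',z'}\xi^\circ(t',z')Y(t',z')+\sum_{t'}\zeta_{t'}Y^\circ(t',x_{t'})+Z^\bullet,\tag{10}$$

where $Z^\bullet=\sum_{t<t'}G(t,x_t;t',x_{t'})\zeta_t\zeta_{t'}$.

By (9), each $Y^\circ(t',z')$ has conditional second moment $O(I)$. The second sum in (10) therefore has expected absolute value $O(L\sqrt I)$. The bound on $g$ gives $|Y^\bullet(t',z')|=O(I)$ and $\sum_{z'}|Y^\bullet(t',z')|=O(L)$, whence $\sum_{t',z'}Y^\bullet(t',z')^2=O(L^2I)$. The terms of the first sum in (10) are orthogonal, so that sum has second moment $O(L^2I)$. Thus $\mathbf E_{\mathbf Q}|Z-Z^\bullet|=O(L\sqrt I)$.

It remains to compare $Z^\bullet$ with $Z^*$. By (4) and the goodness of $y$,

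$$\mathbf Q(x_t\notin\Lambda)\le1/H+Ae^{-H},\qquad \mathbf Q\big(|x_{t'}-x_t|>H\sqrt{t'-t}\big)\le Ae^{-H}.$$

Combining these estimates, we obtain

$$\mathbf E_{\mathbf Q}|Z-Z^*|\le A^2LI\,(2/H+3Ae^{-H})+O(L\sqrt I)\le\kappa^3LI/16$$

when $H$ and then $I$ are large. If (8) holds and $\mathcal E$ fails, then $|Z-Z^*|\ge\kappa^2LI/8$ for large $I$. By Markov's inequality, this has $\mathbf Q$-probability at most $\kappa/2$. Lemma 7 now gives $\mathbf Q(\mathcal E)\ge\kappa/2$. $\square$

### 4.5. Exponential underestimation

**THEOREM 9.** *In the setting of §4.2, assumptions* (H1)–(H3) *imply that*

$$\mathbf E\sqrt{\hat\varphi/\varphi}\le Ce^{-cn},$$

*where $c,C>0$ depend only on $A$.*

*Proof.* Consider one block. For good $y$, the Cauchy–Schwarz inequality and Lemma 8 give

$$\mathbf E\sqrt{N'}\le\sqrt{\mathbf P(\mathcal E)\,\mathbf EN'}+\sqrt{\mathbf E[N';\mathcal E^c]}\le\Big(O(I^{-1/2})+\sqrt{1-\kappa/2}\Big)\sqrt{N_0}.$$

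By (7), replacing $N'$ with $N_L$ adds at most $\sqrt{AN_0/B}$. Since $\kappa$ depends only on $A$, large $B$ and $I$ ensure that

$$\mathbf E\sqrt{N_L(y)}\le(1-\kappa/8)\sqrt{N_0(y)}.\tag{11}$$

For the remaining $y$, (7) gives $\mathbf E\sqrt{N_L(y)}\le2\sqrt{N_0(y)}$. We show that these $y$ contribute little to $U_0$. Let $\mu(b)$ be the mass of the representatives on level $0$ for which $x(s)/R$ rounds to $b\in\mathbb Z^2$. Then $\mu(b)\le e^{1/2}N_0(b)$. If $y$ is not good,

$$N_0(y)\le H\sum_{|b-y|\ge H-1}\mu(b)\,e^{1/2-|b-y|}.$$

Take square roots term by term and sum over $y$. For large $H$ this gives

$$\sum_{y\text{ not good}}\sqrt{N_0(y)}\le\sqrt{eH}\;U_0\sum_{j\in\mathbb Z^2,\ |j|\ge H-1}e^{-|j|/2}\le\frac{\kappa}{32}\,U_0 .$$

Together with (11), this shows that $\mathbf E[U_L\mid\mathcal F_0]\le(1-\kappa/16)U_0$.

Return to the original numbering of the levels, and iterate up to $t=L\lfloor n/L\rfloor$. At the root, $U_0$ is at most an absolute constant times $\sqrt\varphi$. The total mass on level $t$ is $\mathbf E[\hat\varphi\mid\mathcal F_t]$, and its square root is at most $2U_t$, by the bound on $\mu(b)$. Jensen's inequality gives $\mathbf E\sqrt{\hat\varphi}\le2\,\mathbf EU_t$, and the theorem follows. $\square$

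### 4.6. Application to finite-state trees

On $T_n$, give a leaf in state $a$ the value $f=\rho_a$. A node of depth $t$ in state $a$ then has $\Phi=\lambda^{n-t}\rho_a$, and descents follow the Markov chain of §3. The choices made by HS do not depend on $f$. Hence, in every run, the ratio $\hat\varphi/\varphi$ for this $f$ is within a factor $\theta$ of $\hat\varphi_n/\varphi_n$.

**LEMMA 10.** *If $\pi<1$, then $\mathbf E\hat\varphi_n^2/\varphi_n^2$ is bounded if and only if $K$ has spectral radius less than $1$. If $(1+\nu)\pi<1$, then*

$$\frac{\mathbf E\hat\varphi_n^2}{\varphi_n^2}\le\theta^2\,\frac{1-\pi}{1-(1+\nu)\pi}.\tag{12}$$

*Proof.* Apply Theorem 3 with the strata ordered by level. A meeting in equal states affects neither the score nor the future law of the states and label sums. So only clashes matter, and after each clash the walkers restart from a common state. The argument for (3) now gives (12).

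As $n\to\infty$, the score increases to that of the infinite process, which has finitely many clashes almost surely. Starting from $a$, consider the expectation of the first factor $\sigma$ on the event that the first restart is in state $b$. By the symmetry of the two walkers, it equals $K(a,b)$. The limiting expected score is therefore

$$\sum_{k\ge0}(K^k\eta)(o),\qquad\text{where }\eta(a)=1-\pi(a)>0.$$

The walkers can travel together from any state to any other, so each column of $K$ is zero or strictly positive. The principal submatrix on the nonzero columns is positive and has the same spectral radius as $K$. By the Perron–Frobenius theorem, the series converges exactly when this radius is less than $1$. $\square$

*Proof of Theorem 1.* Part (a) follows from the first assertion of Corollary 4.

For (b), we verify (H1)–(H3) with $A$ independent of $n$. Assumption (H1) is clear from the formula for $\Phi$. For (H2), fix one pair of rivals with different values of $\rho$. From any node, walk to state $o$ in a bounded number of steps and then copy the two walks of that pair. The resulting nodes are rivals with the same ratio of $\Phi$.

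If the stratifier is narrow, (H3) holds with $x=0$. Suppose instead that $d\le2$, and let $\mathcal L$ be the span defining $d$. A walk from $o$ can be closed in boundedly many steps, so its vector (length, label sum) is within a bounded distance of $\mathcal L$. The length, together with at most two of the counters, is an injective linear map on $\mathcal L$. Hence the depth and these counters determine the stratum up to boundedly many choices. At depth $t$, let $x$ consist of these counters minus the integer part of $t$ times their stationary drift, padded with zeros if necessary. Lemma 11 in the appendix gives (4). Theorem 9 now proves (b).

For (c), it suffices by Lemma 10 to show that $\pi<1$. Since the stratifier is not narrow, for every $\ell$ some run has two representatives on one level whose label sums are at distance at least $\ell$. Their ancestors are representatives, so the two walks never share a stratum after they part. Two copies of the chain, started in any state, can travel together to $o$ and then follow these walks without a clash. Labels are bounded, so their label sums then remain different for at least $c\ell$ steps, for a constant $c>0$. By Lemma 12, the probability of a later clash is at most $\sum_{k\ge c\ell}Ck^{-3/2}$. This is less than $1$ for large $\ell$. $\square$

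## 5. The lattice path problem

*Proof of Theorem 2.* The automaton has two states. It is in state $b$ if the last step was $e_1$, and in state $a=o$ otherwise. Its Perron eigenvalue satisfies $\lambda^2=(r-1)(\lambda+1)$. With $q=1/(\lambda+1)$, we may take $\rho_a=1$ and $\rho_b=1-q$.

The closed walks $e_2,\dots,e_r$ and $e_1e_2$ show that $d=r-1$. The paths $e_1e_2$ and $e_2e_1$ are rivals in different states, so the stratifier is not perfect. Theorem 1(b) thus settles $r=2$ and $r=3$.

Let $r\ge4$. Then $\lambda\ge(3+\sqrt{21})/2$, so

$$q<0.209,\qquad \nu=\frac{q^2}{2(1-q)}<0.028,\qquad\theta^2=(1-q)^{-2}<1.6 .$$

We must bound $\pi$. From state $a$, the chain is a sequence of independent *segments*. Each consists of a step $e_1$, present with probability $q$, followed by a uniform choice among $e_2,\dots,e_r$.

For two copies, let $P_j$ be the probability that their first $j$ uniform choices have equal sums. Let $\Delta_j$ be the difference between the numbers of steps $e_1$ in their first $j$ segments. A clash requires, for some $j\ge1$, that the sums agree, that $|\Delta_j|=1$, and that the copy that is behind start its next segment with $e_1$. Hence

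$$\pi(a)\le2q\sum_{j\ge1}P_j\,\mathbf P(\Delta_j=1).$$

From state $b$ the first segment has no step $e_1$, so the same bound holds with $\Delta_{j-1}$ in place of $\Delta_j$.

To bound $P_j$, divide the $r-1$ choices into three classes whose sizes differ by at most one. The class probabilities $q_1,q_2,q_3$ have product at least $1/32$. The three class counts are distributed as independent Poisson variables of means $q_ij$, conditioned to have sum $j$. A Poisson variable of mean $\mu$ takes no value with probability greater than $(2e\mu)^{-1/2}$ [2, Appendix], and $e^{-j}j^j/j!\ge1/(e\sqrt j)$. Thus

$$P_j\le e\sqrt j\,\prod_{i=1}^3(2eq_ij)^{-1/2}\le\frac2{\sqrt e\,j}.$$

The random walk $\Delta_j$ has steps in $\{-1,0,1\}$. By the hitting time theorem [9], $\mathbf P(\Delta_j=1)/j$ is the probability that it first reaches $1$ at time $j$. These probabilities sum to at most $1$, and so

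$$\pi\le4q/\sqrt e<0.51$$

for either starting state. Substituting in (12) gives $\mathbf E\hat\varphi_n^2/\varphi_n^2<1.6\cdot1.031<5/3$. $\square$

## 6. Conclusions

Nearly homogeneous strata do not by themselves make heuristic sampling reliable on deep trees. It also matters whether two random descents can avoid each other. When they can, Corollary 4 turns a small variation into a variance bound independent of the depth. When the strata spread diffusively in at most two dimensions, Theorem 9 shows that a bounded but persistent variation leads to exponential underestimation.

These are asymptotic statements. Our rate $c$ is extremely small, and the results do not conflict with the good performance reported in [6] on trees of moderate depth. We have not determined the true rate. Nor have we described the typical estimate in Theorem 1(c) when the spectral radius of $K$ is at least one.

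## Appendix

Let $X_k$ be the label sum after $k$ steps of the chain of §3, started in any state. Let $\gamma$ be the mean label under the stationary distribution.

**LEMMA 11.** *The quantity $\mathbf E\exp(|X_k-k\gamma|/\sqrt k)$ is bounded over $k\ge1$.*

*Proof.* Since the chain is finite and irreducible, there is a vector-valued function $F$ on the states such that $F(a)$ is the expectation, from $a$, of the next label minus $\gamma$ plus $F(\text{next state})$. Then $X_k-k\gamma+F(\text{state at time }k)$ is a martingale with bounded increments. Apply Azuma's inequality to each coordinate. $\square$

**LEMMA 12.** *There is a constant $C$ such that $\mathbf P(X_k=z)\le Ck^{-d/2}$ for all $z$ and all $k\ge1$.*

*Proof.* By strong connectivity, the closed walks at $o$ already span $\mathcal L$. Choose $d+1$ of them with linearly independent vectors, and repeat each until all have the same length. Their label sums are then affinely independent.

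Divide time into intervals of this length. Call an interval *free* if the chain traverses one of the chosen walks during it. Since the chain is irreducible and aperiodic, at least a constant fraction of the intervals up to time $k$ are free, except with probability exponentially small in $k$.

The probability of a walk depends only on its length and end points. So, given the set of free intervals and the steps outside them, the choices in the free intervals are independent and uniform. The equation $X_k=z$ determines how often each chosen walk occurs. The largest probability of the resulting multinomial distribution is $O(k^{-d/2})$. $\square$
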